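# Reverse Engineering of Temporal Queries with the Reflexive Until

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query-by-example asks whether some query, of any size, returns all of the given positive examples and none of the negative ones. For timestamped data and disjunction-free LTL-queries under the strict semantics, this problem is NP-hard even if 'eventually' is the only temporal operator. We ask what happens when 'until' is reflexive, as is customary in verification. For queries built from conjunction, 'next' and the reflexive 'until', the ontology-free problem turns out to be in LogSpace, with any number of examples. Under Horn, $\Box\Diamond$- and arbitrary LTL-ontologies, it is PSpace-, ExpSpace- and 2ExpSpace-complete, respectively, for combined complexity. For data complexity, it is in P in the first case and NP-complete in the other two.

## 1 Introduction

Users who cannot write a temporal query can often say which runs of a system it should return. Fortin et al. [2023] formalised this task as the following *query-by-example* problem $\mathsf{QBE}(\mathcal L,\mathcal Q)$, for an ontology language $\mathcal L$ and a query language $\mathcal Q$:

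**Given:** an $\mathcal L$-ontology $\mathcal O$ and a pair $E=(E^+,E^-)$ of finite sets of timestamped data instances.

**Problem:** decide whether some $q\in\mathcal Q$ *separates* $E$ under $\mathcal O$, that is, $\mathcal O,\mathcal D\models q$ for every $\mathcal D\in E^+$ and for no $\mathcal D\in E^-$.

They exclude $\lor$, with which a query could simply list the positive examples. Their largest language, $\mathcal Q[\mathsf U]$, uses $\land$ and the *strict* until $\mathsf U$, which ignores the present moment. In full LTL, strictness is a matter of convention, because the *reflexive* until is definable as
$$\varphi\,\mathsf U_r\,\psi=\psi\lor(\varphi\land(\varphi\,\mathsf U\,\psi)).$$
But this definition needs $\lor$. So we ask: *does the complexity of temporal query-by-example depend on the strictness of until?* We answer this for the language $\mathcal Q_r$ of queries built from atoms, $\top$ and $\bot$ using $\land$, $\bigcirc$ (next) and $\mathsf U_r$. It subsumes $\mathcal Q[\mathsf U]$ and exceeds it only by a delay: for every $q\in\mathcal Q_r$, some $\bigcirc^mq$ is expressible in $\mathcal Q[\mathsf U]$.

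**Example 1.** Let $A$ and $B$ be two kinds of warning, and let $C$ mean that a valve closes. Suppose a pump survived the runs
$$\mathcal D_1=\{A(1),C(2)\},\quad \mathcal D_2=\{B(1),C(2)\},\quad \mathcal D_3=\{C(1)\},$$
but not the run $\mathcal D^-=\{C(2)\}$. The query $\bigcirc(A\,\mathsf U_r\,(B\,\mathsf U_r\,C))$ explains this: any delay in closing the valve came with a warning.

No $\mathcal Q[\mathsf U]$-query separates these runs. Otherwise one of its conjuncts $\varphi\,\mathsf U\,\psi$ would do so, and $\mathcal D_3$ and $\mathcal D^-$ force $\psi\equiv C$. Then $\varphi$ holds at 1 in both $\mathcal D_1$ and $\mathcal D_2$. So it has no atomic conjunct and also holds at 1 in $\mathcal D^-$, a contradiction. ⊣

Fortin et al. show that, with unboundedly many examples and no ontology, QBE is NP-hard for all the proper fragments of $\mathcal Q[\mathsf U]$ they consider, and in PSpace for $\mathcal Q[\mathsf U]$. Under Horn ontologies, they obtain NExpTime-hardness for path $\mathsf U$-queries and a 2ExpTime upper bound for $\mathcal Q[\mathsf U]$. They give no decision procedure for $\mathcal Q[\mathsf U]$ under non-Horn ontologies.

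Our results for the larger language $\mathcal Q_r$ are collected in Table 1. The upper bounds allow any number of examples. The lower bounds need at most two positive examples and one negative example.

| ontologies | combined complexity | data complexity |
|---|---|---|
| none | in LogSpace | in LogSpace |
| $\mathit{LTL}^{\Box\bigcirc}_{horn}$ | PSpace-complete | in P |
| $\mathit{LTL}^{\Box\Diamond}$ | ExpSpace-complete | NP-complete |
| $\mathit{LTL}$ | 2ExpSpace-complete | NP-complete |

*Table 1: Complexity of QBE for $\mathcal Q_r$.*

The key is a normal form. The left argument of $\mathsf U_r$ can simulate arbitrary disjunctions, while its right argument can be reduced to a single fact $\bigcirc^tA$. The positive examples therefore have to agree on one fact only. This also gives a tractable case for $\mathcal Q[\mathsf U]$ itself, namely examples that begin with a sufficiently long silence.

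Arbitrary ontologies need more work. A query cannot keep track of its phase in a long periodic stretch of a model. It may thus confuse a negative model with a positive one that matches it only after several changes of phase. We show that the negative model can be chosen to rule out all the avoidable changes of phase at once, and that the unavoidable ones can be computed.

## 2 Further Related Work

Jung et al. [2024] and Ryzhikov et al. [2026] study the space of separators for until-free queries. Separability in their languages is NP-complete when the number of examples is unbounded. Separation by LTL-formulas of *bounded size* is a different problem, NP-hard for many fragments [Mascle et al., 2023; Bordais et al., 2025]. Fragments with the reflexive until are considered by ten Cate et al. [2026], who ask whether a formula is uniquely characterised by examples. We are not aware of earlier results on QBE for $\mathcal Q_r$.

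We use several known ideas. Equivalence (2) below is the temporal form of the law $(a+b)^*=(a^*b)^*a^*$ for regular expressions [Conway, 1971]. Transition profiles go back to Büchi [1962]. Kuperberg [2021] showed that negation-free formulas can be fooled by a word lying below two different shifts of another word, and Lemma 14 is a version of his argument. He used it to prove that definability of regular languages in positive first-order logic is undecidable. In our setting, a query only has to fail in *one* model of a negative example, and the freedom to choose this model leads to decidability.

## 3 Preliminaries

We identify interpretations over a finite set $\Sigma$ of atoms with $\omega$-words over $2^\Sigma$. We write $w[i]$, $w[i,j)$ and $w[i..]$ for letters, factors and suffixes, counting from 0. For words of equal length, $\subseteq$ and $\cap$ are taken letterwise, and $w$ is *below* $v$ if $w\subseteq v$. By $\Sigma^d$ we mean $d$ copies of the letter $\Sigma$.

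We have $w,i\models\varphi\,\mathsf U\,\psi$ iff $\psi$ holds at some $j>i$ and $\varphi$ holds throughout $(i,j)$. We set $\bigcirc\varphi=\bot\,\mathsf U\,\varphi$, $\Diamond\varphi=\top\,\mathsf U\,\varphi$, $\Box\varphi=\neg\Diamond\neg\varphi$ and $\Diamond_r\varphi=\varphi\lor\Diamond\varphi$, and write $w\models\varphi$ for $w,0\models\varphi$. Note that
$$\varphi\,\mathsf U\,\psi\ \equiv\ \bigcirc(\varphi\,\mathsf U_r\,\psi)\ \equiv\ (\bigcirc\varphi)\,\mathsf U_r\,(\bigcirc\psi).\tag{1}$$
By induction, if $q\in\mathcal Q_r$ has at most $m$ occurrences of $\mathsf U_r$, then $\bigcirc^mq$ is equivalent to a $\mathcal Q[\mathsf U]$-query.

An *ontology* $\mathcal O$ is a finite set of LTL-formulas, which its *models* satisfy at all times. In $\mathit{LTL}^{\Box\Diamond}$, the only temporal operators are $\Box$ and $\Diamond$. In $\mathit{LTL}^{\Box\bigcirc}_{horn}$, the axioms are $C_1\land\dots\land C_k\to C_{k+1}$ with $C::=A\mid\bot\mid\Box C\mid\bigcirc C$. A *data instance* $\mathcal D$ is a finite set of facts $A(i)$, with $i$ in unary unless stated otherwise. Its models $w$ have $A\in w[i]$ for all these facts. We write $\mathcal O,\mathcal D\models q$ if $w\models q$ for all common models $w$.

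For data complexity, upper bounds hold for every fixed ontology and lower bounds for some fixed ontology. We let $\Sigma$ consist of the atoms in $\mathcal O$ and $E$, since other atoms in a separator can be replaced by $\bot$. As $\mathcal Q_r$ is closed under $\land$, negative examples can be treated one at a time, so we assume that $E^-=\{\mathcal D^-\}$.

As a tool, we use the class $\mathcal P$ of *positive formulas*, built from atoms, $\top$ and $\bot$ using $\land$, $\lor$ and $\mathsf U$. It contains $\mathcal Q_r$. The *depth* of a positive formula is its nesting depth of $\mathsf U$. A set $L$ of $\omega$-words is *$\mathcal Q$-separable from* an $\omega$-word $v$ if some formula in $\mathcal Q$ is true in all words of $L$ and false in $v$.

**Lemma 2.** *Let $\varphi\in\mathcal P$ and let $x$ be a finite word.*

*(i) If $w\models\varphi$ and $w\subseteq v$, then $v\models\varphi$.*

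*(ii) If $w\models\varphi$, then $w[0,m)\emptyset^\omega\models\varphi$ for all sufficiently large $m$.*

*(iii) There is $\varphi_x\in\mathcal P$ such that, for all $w$, we have $xw\models\varphi$ iff $w\models\varphi_x$.*

*(iv) A set $K$ is $\mathcal P$-separable from $xv$ iff $x^{-1}K=\{w\mid zw\in K\text{ for some }z\subseteq x\}$ is $\mathcal P$-separable from $v$.*

*Proof.* Items (i) and (ii) follow by induction on $\varphi$. For (iii) with a single letter $x$, evaluate the atoms outside the scope of $\mathsf U$ in $x$ and replace each outermost $\mathsf U$ by $\mathsf U_r$. For longer $x$, iterate.

In (iv), if $\varphi$ separates $K$ from $xv$, then $\varphi_x$ separates $x^{-1}K$ from $v$. If $\psi$ separates $x^{-1}K$ from $v$, then $\bigcirc^{|x|}\psi\lor\bigvee_{i<|x|,\,A\notin x[i]}\bigcirc^iA$ separates $K$ from $xv$. ∎

An *anchor* is a formula $\bigcirc^tA$ with $t\ge0$ and $A\in\Sigma\cup\{\bot\}$. We treat $\bot$ as an atom that belongs to no letter.

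**Lemma 3.** *(i) If $\varphi\in\mathcal P$ and $q\in\mathcal Q_r$, then $\varphi\,\mathsf U_r\,q$ is equivalent to a $\mathcal Q_r$-query.*

*(ii) If $q\in\mathcal Q_r$ is false in $v$, then there are $\varphi\in\mathcal P$ and an anchor $\alpha$, both false in $v$, such that $q\models\varphi\,\mathsf U_r\,\alpha$.*

*Proof.* (i) We have
$$(\varphi_1\lor\varphi_2)\,\mathsf U_r\,q\ \equiv\ (\varphi_1\,\mathsf U_r\,\varphi_2)\,\mathsf U_r\,(\varphi_1\,\mathsf U_r\,q).\tag{2}$$
From right to left, use $\varphi_1\,\mathsf U_r\,\varphi_2\models\varphi_1\lor\varphi_2$. From left to right, take the last position before the witness for $q$ at which $\varphi_2$ holds. Up to that position $\varphi_1\,\mathsf U_r\,\varphi_2$ is true, and at the next one $\varphi_1\,\mathsf U_r\,q$ is true. If there is no such position, then $\varphi_1\,\mathsf U_r\,q$ holds at once.

By (2) and induction on $k$, the claim holds if $\varphi$ is a disjunction of $k$ queries from $\mathcal Q_r$. Every positive formula is equivalent to such a disjunction. This follows by structural induction, using $\varphi\,\mathsf U\bigvee_iq_i\equiv\bigvee_i\bigcirc(\varphi\,\mathsf U_r\,q_i)$ and the case just proved.

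(ii) We use induction on $q$. For an atom or $\bot$, take $\varphi=\bot$ and $\alpha=q$. For a conjunction, pass to a conjunct that is false in $v$. For $\bigcirc q'$, take $\varphi'$ and $\alpha'$ for $q'$ and $v[1..]$; then $\bigcirc\varphi'$ and $\bigcirc\alpha'$ are as required, by (1).

Finally, let $q=q_1\,\mathsf U_r\,q_2$. By reflexivity, $q_2$ is false in $v$, which gives $\varphi'$ and $\alpha$ for $q_2$. Then $q\models q\,\mathsf U_r\,q_2\models(q\lor\varphi')\,\mathsf U_r\,\alpha$, and $q\lor\varphi'$ is false in $v$. ∎

For an anchor $\alpha$, we collect the suffixes that start before $\alpha$ first holds:
$$K_\alpha(L)=\{u[d..]\mid u\in L\text{ and }u,i\not\models\alpha\text{ for all }i\le d\}.$$

**Theorem 4.** *A set $L$ is $\mathcal Q_r$-separable from $v$ iff there is an anchor $\alpha$ such that $v\not\models\alpha$, every $u\in L$ satisfies $\Diamond_r\alpha$, and $K_\alpha(L)$ is $\mathcal P$-separable from $v$.*

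*Proof.* The formula $\varphi\,\mathsf U_r\,\alpha$ holds throughout $L$ iff $\Diamond_r\alpha$ holds throughout $L$ and $\varphi$ holds throughout $K_\alpha(L)$. It is false in $v$ if both $\varphi$ and $\alpha$ are. Now use Lemma 3 (ii) for $(\Rightarrow)$ and Lemma 3 (i) for $(\Leftarrow)$. ∎

## 4 QBE without Ontologies

**Theorem 5.** *With the empty ontology, QBE for $\mathcal Q_r$ is in LogSpace, and a separator, if one exists, can be computed in polynomial time. With binary timestamps, the decision problem is in P.*

The proof uses the following form of Theorem 4.

**Lemma 6.** *A finite set $L$ is $\mathcal Q_r$-separable from $v$ iff there are $A$ and $t$ with $A\notin v[t]$ such that*
$$\forall u\in L\ \exists d\ \big(A\in u[t+d]\ \land\ \forall i<d\ \exists B,j\ \ B\in u[i+j]\setminus v[j]\big).\tag{3}$$

*Proof.* $(\Rightarrow)$ Take $\alpha=\bigcirc^tA$ from Theorem 4 and the least $d$ with $u,d\models\alpha$. For $i<d$, we have $u[i..]\in K_\alpha(L)$, and so $u[i..]\not\subseteq v$ by Lemma 2 (i).

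$(\Leftarrow)$ For each $u$, list the formulas $\bigcirc^jB$ that (3) provides for $i=0,\dots,d-1$. Concatenate these lists into $\beta_1,\dots,\beta_k$ and take
$$\beta_1\,\mathsf U_r\,(\beta_2\,\mathsf U_r\,(\dots(\beta_k\,\mathsf U_r\,{\bigcirc^t}A)\dots)).\tag{4}$$
Each $u$ satisfies (4) by spending one moment on each of its own $\beta_i$ and none on the others. In $v$, all the $\beta_i$ and $\bigcirc^tA$ are false, and hence so is (4). ∎

*Proof of Theorem 5.* If $E^+=\emptyset$, then $\bot$ separates. Otherwise, apply Lemma 6 to the least models of the examples. All the numbers in (3) are bounded by the largest timestamp. So (3) can be checked with a constant number of pointers, and (4) can be built in polynomial time.

For binary timestamps, let $u$ be the least model of $\mathcal D\in E^+$, and let $\lambda$ be minimal with $u[\lambda..]\subseteq v$. If $\mathcal D=\emptyset$, then $\lambda=0$. Otherwise, $\lambda$ is $\max\mathcal D+1$ or $\max\mathcal D-j$ for a timestamp $j$ of $\mathcal D^-$, where $\max\mathcal D$ is the largest timestamp in $\mathcal D$. So $\lambda$ is computable in polynomial time.

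Given $A\notin v[t]$, the condition on $u$ in (3) says that $A$ occurs in $u[t,t+\lambda)$. Hence the largest suitable $t$ is a timestamp in $E^+$ or the predecessor of a timestamp in $\mathcal D^-$. It suffices to try these values. ∎

The criterion also applies to the strict language if the data starts late enough.

**Corollary 7.** *Let $\mathcal O=\emptyset$ and let all timestamps of $E$ lie in $[m,m+n)$, where $n\ge1$ and $m\ge n(|E^+|+1)$, with $|E^+|$ the number of positive examples. Then $E$ is $\mathcal Q[\mathsf U]$-separable iff it is $\mathcal Q_r$-separable.*

*Proof.* In Lemma 6, any $t<m-1$ can be replaced by $m-1$, as this only decreases the numbers $d$. Then $d\le n$, so (4) has $k\le n|E^+|\le m-n$. Moreover, $\bigcirc^tA$ and all the $\beta_i$ begin with $\bigcirc^{m-n}$. By (1) and the remark after it, (4) is equivalent to a $\mathcal Q[\mathsf U]$-query. The converse is immediate from (1). ∎

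## 5 QBE with $\mathit{LTL}^{\Box\bigcirc}_{horn}$-Ontologies

We need the following known facts; see [Artale et al., 2021] and [Fortin et al., 2023, Section 5].

**Proposition 8.** *Consistency of an $\mathit{LTL}^{\Box\bigcirc}_{horn}$-ontology $\mathcal O$ with $\mathcal D$ is PSpace-complete, and in P for fixed $\mathcal O$. Consistent $\mathcal O$ and $\mathcal D$ have a least model $u$, which is periodic from $\max\mathcal D+2^{|\mathcal O|}$ on, with a period of at most $2^{2|\mathcal O|}$. Deciding $A\in u[i]$ for binary $i$ is in PSpace, and in P for fixed $\mathcal O$.*

**Theorem 9.** *$\mathsf{QBE}(\mathit{LTL}^{\Box\bigcirc}_{horn},\mathcal Q_r)$ is PSpace-complete for combined complexity and in P for data complexity.*

*Proof.* We reject if $\mathcal D^-$ is inconsistent with $\mathcal O$, discard the inconsistent positive examples, and apply Lemma 6 to the least models. Let $k$ be the largest timestamp plus $2^{|\mathcal O|}$, and let $m$ be the least common multiple of the periods. By periodicity, the numbers $t$, $d$ and $j$ in (3) can be taken below $k+m$.

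We have $m\le2^{2|\mathcal O||E|}$ and also $m\le(2^{2|\mathcal O|})!$. With the first bound, (3) can be evaluated in polynomial space. With the second, it can be evaluated in polynomial time for fixed $\mathcal O$.

For the lower bound, take a fresh atom $F$. Then $(\{\{F(0)\}\},\{\mathcal D\})$ is separable under $\mathcal O$ iff $\mathcal O$ and $\mathcal D$ are consistent. ∎

## 6 QBE with $\mathit{LTL}^{\Box\Diamond}$-Ontologies

**Theorem 10.** *$\mathsf{QBE}(\mathit{LTL}^{\Box\Diamond},\mathcal Q_r)$ is ExpSpace-complete for combined complexity and NP-complete for data complexity. The lower bounds hold with two positive examples and one negative example.*

The lower bounds are proved in Appendix A. For the upper bounds, we first establish two lemmas that hold for all LTL-ontologies.

**Automata.** Our Büchi automata accept by taking *accepting transitions* infinitely often. Fix an automaton $\mathcal B$ that accepts exactly the models of $\mathcal O$ and has a set $Q$ of $N=2^{O(|\mathcal O|)}$ states [Vardi and Wolper, 1994]. Let $n_0$ be the largest timestamp in $E$ plus one.

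For each example $\mathcal D$, add states $(\mathcal D,i,r)$ with $i<n_0$ and $r\in Q$, and identify $(\mathcal D,n_0,r)$ with $r$. Add an $a$-transition from $(\mathcal D,i,r)$ to $(\mathcal D,i+1,r')$ if $\mathcal B$ has one from $r$ to $r'$ and $a$ contains the atoms of $\mathcal D$ at $i$. Finally, close all transitions upwards: a transition on $a$ is also available on every $a'\supseteq a$.

Let $L(S)$ be the language accepted from a set $S$ of states, and let $\delta(S,x)$ be the set of states reached from $S$ on $x$. For the obvious sets $I^+$ and $I^-$ of initial states, $L(I^\pm)$ consists of the words above a model of $\mathcal O$ and some $\mathcal D\in E^\pm$. Thus $E$ is separable iff $L(I^+)$ is $\mathcal Q_r$-separable from some $v\in L(I^-)$.

The *profile* $h(y)$ of a finite word $y$ records, for all $r,r'\in Q$, whether $y$ labels a path from $r$ to $r'$, and whether it labels one with an accepting transition. Profiles form a monoid with at most $\mu=3^{N^2}$ elements. Below, $e$ ranges over the idempotent profiles of non-empty words, and $Y_e$ is the set of non-empty words with profile $e$.

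For $S\subseteq Q$, we call $(S,e)$ *good* if $L(S)$ is $\mathcal P$-separable from $y^\omega$ for some $y\in Y_e$. Transitions within $Q$ ignore the atoms outside $\mathcal O$, so goodness does not depend on $E$.

**Lemma 11.** *Given an oracle for goodness, $\mathsf{QBE}(\mathit{LTL},\mathcal Q_r)$ is decidable in exponential space. For each fixed ontology, it is in NP.*

*Proof.* Let $\ell=n_0+N$. Every path with $\ell$ transitions contains a cycle. For $\alpha=\bigcirc^tA$ and a word $x$ with $|x|>t$ and $|x|\ge n_0+\ell$, let $x^{(d)}$ be $\Sigma^dx$ with $A$ deleted from positions $t,\dots,t+d$. We claim that
$$x^{-1}K_\alpha(L(I^+))=L(S),\quad\text{where }S=\bigcup_{d<\ell}\delta(I^+,x^{(d)})\subseteq Q.$$
Indeed, $w$ belongs to the left-hand side iff $bzw\in L(I^+)$ for some $b$ and some $z\subseteq x$ such that, in $b\,z[0,t+1)$, the atom $A$ occurs only among the first $t$ letters. This property survives the deletion of letters from $b$. By removing cycles, we may therefore assume that $d=|b|<\ell$. The admissible words $bz$ are then exactly those below $x^{(d)}$, which proves the claim.

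Next, $E$ is separable iff there are such $\alpha$ and $x$, and some $e$, for which

(a) $A\notin x[t]$, and $xy^\omega\in L(I^-)$ for some (equivalently, all) $y\in Y_e$;

(b) every word in $L(\delta(I^+,\Sigma^t))$ contains $A$;

(c) $(S,e)$ is good.

These conditions suffice by Theorem 4 and Lemma 2 (iv). Conversely, the models of $\mathcal O$ and $\mathcal D^-$ that refute a given separator form a non-empty $\omega$-regular set, which contains some $xy^\omega$. Theorem 4 provides $\alpha$ for this word. After extending $x$ by copies of $y$, and replacing $y$ by a power with an idempotent profile, we obtain (a)–(c).

If $t\ge n_0+\ell$, write $x=x_1x_2x_3x_4$ with $|x_1|=n_0$ and $x_3=x[t-\ell,t+1)$. Otherwise, write $x=x_1x_4$ with $|x_1|=n_0+\ell$. The factors $x_2$ and $x_4$ are read within $Q$ and are not affected by the deletions of $A$. So they influence (a)–(c) only through $h(x_2)$, $h(\Sigma^{|x_2|})$ and $h(x_4)$.

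The algorithm guesses these profiles, the other factors, $A$, $e$ and, in the second case, $t$. It checks that the profiles are realised by guessing words letter by letter, in space exponential in $|\mathcal O|$. It then verifies (a)–(c) in time polynomial in $2^{|\mathcal O|}+|E|$, with one oracle call. For fixed $\mathcal O$, realisability and goodness are given by fixed finite tables. ∎

**Windows.** For a non-empty word $y$ and $m\ge1$, let
$$\mathsf{win}_{y,m}=\nu_0\lor\Diamond\bigwedge_{j<|y|}\nu_j,\qquad \nu_j=\bigvee\{\bigcirc^iA\mid i<m,\ A\in\Sigma\setminus y^\omega[j+i]\}.$$
This positive formula is false in $w$ iff $w[0,m)$ is below a prefix of $y^\omega$ and every factor of $w$ of length $m$ is below a factor of $y^\omega$. In particular, it is false in $y^\omega$. We call a finite word an *$n$-imitation of $y$* if it is below a prefix of $y^\omega$ and has a suffix below $y^n$.

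**Lemma 12.** *Suppose $L(S)$ is not $\mathcal P$-separable from $y^\omega$, and let $n\ge1$. Then there is a run from $S$ on a word $z_0w_0z_1w_1\dots$ in which each $z_j$ is below $y$, each $w_j$ is an $n$-imitation of $y$, and infinitely many of the $z_j$ are read using an accepting transition.*

*Proof.* Let $p=|y|$ and $l=(n+2)p$. Take $w\in L(S)$ refuting $\mathsf{win}_{y,(3n+5)p}$, and fix an accepting run on it. Call a position $c$ *aligned* if $w[c-np,c+2l)\subseteq y^{3n+4}$. By the choice of $w$, every interval $[i,i+p)$ with $i\ge np$ contains an aligned position.

Choose $\rho<l$ such that infinitely many accepting transitions occur at positions congruent to $\rho$ modulo $l$. Let $c_0=0$ and, for $j\ge1$, pick an aligned $c_j\in(jl+\rho-p,\,jl+\rho]$. Then $(n+1)p<c_{j+1}-c_j\le2l$ for all $j$. The words $z_j=w[c_j,c_j+p)$ and $w_j=w[c_j+p,c_{j+1})$ are as required. ∎

*Proof of the upper bounds in Theorem 10.* By Lemma 11, it remains to decide goodness in exponential space, for a suitable $\mathcal B$. Express $\Box$ through $\Diamond$, and let $\Diamond\varphi_1,\dots,\Diamond\varphi_m$ be the $\Diamond$-subformulas of $\mathcal O$. We may assume that $m\ge2$.

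The states of $\mathcal B$, all of them initial, are the pairs $(X,c)$ with $X\subseteq[1,m]$ and $c\in[1,m]$. To define the $a$-transitions from $(X,c)$ to $(X',c')$, evaluate atoms by $a$ and each $\Diamond\varphi_j$ by '$j\in X'$'. We require that

- all axioms are true, and $X=X'\cup\{j\mid\varphi_j\text{ is true}\}$;
- either $c'=c$, or $c'$ is the cyclic successor of $c$ and, moreover, $c\notin X$ or $\varphi_c$ is true.

The transitions that change $c$ from $m$ to $1$ are accepting. In an accepting run, $X$ is the set of those $j$ for which $\varphi_j$ is true now or later. So $\mathcal B$ accepts exactly the models of $\mathcal O$.

Since $X$ never grows, it is constant on each strongly connected component. Hence a letter that labels a transition inside a component labels a loop at every state of that component. Upward closure preserves this property.

Suppose $L(S)$ is not $\mathcal P$-separable from $y^\omega$, and apply Lemma 12 with $n=N$. One of the last $N$ blocks of length $|y|$ in $w_j$ is read inside a single component. At the state where this block begins, every letter of $y$ labels a loop. Inserting fewer than $|y|$ such loops, we turn $w_j$ into a word below a power of $y$. Doing this for all $j$ shows that $y^\omega\in L(S)$.

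Thus $(S,e)$ is good iff $y^\omega\notin L(S)$ for $y\in Y_e$, which can be read off from $e$. ∎

## 7 QBE with LTL-Ontologies

**Theorem 13.** *$\mathsf{QBE}(\mathit{LTL},\mathcal Q_r)$ is 2ExpSpace-complete for combined complexity and NP-complete for data complexity. The lower bounds hold with two positive examples and one negative example.*

The data complexity follows from Lemma 11 and Theorem 10, and 2ExpSpace-hardness is proved in Appendix B. Here we show how to decide goodness. The condition $y^\omega\notin L(S)$ no longer suffices, for the following reason.

**Lemma 14.** *Let $c,k,n\ge0$. Suppose $w[i]\subseteq v[i]$ for all $i\le c+nk$, and $w[i]\subseteq v[i+k]$ for all $i>c$. Then every positive formula of depth at most $n$ that is true in $w$ is true in $v$.*

*Proof.* We show by induction on $\varphi$ of depth $d\le n$ that $w,i\models\varphi$ implies $v,i\models\varphi$ for all $i\le c+(n-d)k$. Only the case $\varphi=\psi\,\mathsf U\,\chi$ needs an argument. The induction hypothesis covers $\psi$ and $\chi$ at all positions up to $b=c+(n-d+1)k$.

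Let $j>i$ be a witness for $\varphi$ in $w$. If $j\le b$, then it is also a witness in $v$. If $j>b$, then $w[j..]\subseteq v[j+k..]$, and so $v,j+k\models\chi$. Consider any $l\in(i,j+k)$. If $l\le b$, then $v,l\models\psi$ by the induction hypothesis. Otherwise, $\max(i,c)<l-k<j$. Then $w,l-k\models\psi$ and $w[l-k..]\subseteq v[l..]$, which again gives $v,l\models\psi$. ∎

**Example 15.** No word $\emptyset^{2i+1}\{A\}\emptyset^\omega$ is below $v=(\{A\}\emptyset)^\omega$. Yet, by Lemma 14 with $k=1$, every positive formula that is true in all of these words is true in $v$. ⊣

Fix $e$ and write $Y$ for $Y_e$. This set is closed under concatenation. For $k\in\mathbb Z$, a *$k$-splice* of $y\in Y$ is a word $a(f\cap f')b'$, where
$$y=afb=a'f'b',\qquad|f|=|f'|,\qquad|a'|-|a|=k,$$
$a$ has a prefix in $Y$, and $b'$ has a suffix in $Y$. So a splice follows $y$, then agrees for a while with both $y$ and its shift by $k$, and then follows the shift.

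For $r,r'\in Q$, we say that $y$ *blocks* $(r,r',k)$ if some $k$-splice of $y$ labels no path from $r$ to $r'$. The pair $(r,r')$ is *forced* if there is a $k$ such that no word in $Y$ blocks $(r,r',k)$.

Let $G_e$ be the digraph on $Q$ whose edges are the forced pairs. The only $0$-splice of $y$ is $y$ itself, so $(r,r')$ is forced whenever the words in $Y$ label a path from $r$ to $r'$. We call this edge *accepting* if they label such a path with an accepting transition.

Let $g$ be the greatest common divisor of the lengths of the words in $Y$. The next lemma is proved in Appendix B by pumping arguments.

**Lemma 16.** *(i) Every multiple of $g$ that is at least $9\mu^2$ is the length of a word in $Y$.*

*(ii) If $(r,r')$ is forced, then this is witnessed by some $k$ with $|k|\le15\mu^3$.*

For an unforced pair, each shift is blocked by some word. Simply concatenating these words is not enough, since a longer period has more shifts to be blocked. The next lemma overcomes this.

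**Lemma 17.** *There is $y\in Y$ such that $y^2$ blocks $(r,r',k)$ for all unforced $(r,r')$ and all $k\in[0,|y|)$.*

*Proof.* We use the following observation:

$(*)$ if $s$ blocks $(r,r',k)$ and $y=y_1sy_2=y_1'sy_2'$ with $y_1,y_2,y_1',y_2'\in Y\cup\{\varepsilon\}$, then $y$ blocks $(r,r',k+|y_1'|-|y_1|)$.

Indeed, a splice $a(f\cap f')b'$ of $s$ gives the splice $y_1a(f\cap f')b'y_2'$ of $y$. The two have the same profile, because $e$ is idempotent, $a$ begins with a word in $Y$, and $b'$ ends with one.

Say that a word *blocks $k$* if it blocks $(r,r',k)$ for all unforced pairs. By $(*)$, a product of words in $Y$ blocks whatever its factors block. So each finite set of shifts is blocked by a single word.

Take $s\in Y$ blocking $0,\dots,g-1$. By Lemma 16 (i), there is $u\in Y$ with $|u|\equiv g\pmod{|s|}$. Let $s'=(su)^{|s|}$, and take $y_0\in Y$ blocking all $k$ with $|k|\le|s'|+g$. Set
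$$y=y_0\,s'\,s^M,$$
where $M$ is so large that $(M-1)|s|\ge|y|/2+g$.

The displayed copies of $s$ in $s'$ start $i|su|$ positions before $s^M$, for $i=1,\dots,|s|$. Modulo $|s|$, these numbers run through all multiples of $g$. Hence, for every multiple $D$ of $g$ with $|s'|\le D\le(M-1)|s|$, some copy of $s$ in $s'$ and some copy in $s^M$ start exactly $D$ positions apart.

Every $k$ with $|s'|+g<|k|\le|y|/2$ equals $\rho\pm D$ for such a $D$ and some $\rho\in[0,g)$. So $y$ blocks $k$, by $(*)$. The smaller shifts are blocked by $y_0$. Thus $y$ and $y^2$ block all $k$ with $|k|\le|y|/2$. Finally, if $|y|/2<k<|y|$, then $y$ blocks $k-|y|$, and so $y^2$ blocks $k$, again by $(*)$. ∎

**Theorem 18.** *The pair $(S,e)$ is good iff no path in $G_e$ that starts in $S$ takes accepting edges infinitely often.*

*Proof.* $(\Rightarrow)$ Suppose $r_0,r_1,\dots$ is such a path. Let $y\in Y$, and let $\varphi\in\mathcal P$ have depth $n$ and hold throughout $L(S)$. We show that $y^\omega\models\varphi$.

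If the edge $(r_j,r_{j+1})$ is accepting, let $w_j=y$. Otherwise, take a $k$ witnessing that it is forced, and let $w_j=a(f\cap f')b'$ be a $k$-splice of a large power of $y$ with $|f|>n|y|$. In both cases, $w_j$ labels a path from $r_j$ to $r_{j+1}$, and we obtain $w_0w_1\dots\in L(S)$. By Lemma 2 (ii), $w_0\dots w_J\emptyset^\omega\models\varphi$ for some $J$.

For a splice $w_j$, let $m=\lceil|w_j|/|y|\rceil$. Then $a(f\cap f')$ is below a prefix of $y^m$, and $(f\cap f')b'$ is below a suffix of $y^m$. Apply Lemma 14 with the shift $m|y|-|w_j|<|y|$ and with $c$ the position at which $f\cap f'$ starts. It shows that replacing $w_j$ by $y^m$, in any context, preserves the truth of $\varphi$. After finitely many replacements, we have a word below $y^\omega$ that satisfies $\varphi$. So $(S,e)$ is not good.

$(\Leftarrow)$ Suppose $(S,e)$ is not good. Take $y$ from Lemma 17 and the run given by Lemma 12 for $n=2$. Each $z_j$ yields an edge of $G_e$, which is accepting for infinitely many $j$. It remains to show that $(r,r')$ is forced whenever a 2-imitation $w$ of $y$ labels a path from $r$ to $r'$.

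Let $|w|+k=m|y|$ with $0\le k<|y|$, so that $m\ge2$. If $(r,r')$ is unforced, then some $k$-splice $a(f\cap f')b'$ of $y^2$ labels no path from $r$ to $r'$. Neither does $w'=y^{m-2}a(f\cap f')b'$, which has the same profile.

Now $|w'|=|w|$. The word $w$ has a prefix below $y^{m-2}af$, since it is below a prefix of $y^\omega$. It has a suffix below $f'b'$, since it has one below $y^2$. Therefore $w\subseteq w'$. By upward closure, $w'$ labels a path from $r$ to $r'$, a contradiction. ∎

*Proof of the upper bound in Theorem 13.* To check whether some $y\in Y$ blocks $(r,r',k)$, we guess $y$ and its two factorisations from left to right, keeping the last $|k|$ letters in memory. This gives access to the letters of $f\cap f'$. In addition, we only need counters up to $|k|$ and the profiles of $y$, $a$, $f\cap f'$, $b'$, and of the required prefix of $a$ and suffix of $b'$.

By Lemma 16 (ii), only doubly exponential $|k|$ matter. So, by Savitch's theorem, $G_e$ is computable in doubly exponential space. Theorem 18 and Lemma 11 complete the proof. ∎

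## 8 Conclusions

Without disjunction, the choice between the strict and the reflexive until matters for query-by-example. For queries with conjunction, next and the reflexive until, the problem is tractable without ontologies, as hard as consistency under Horn ontologies, and decidable under all LTL-ontologies.

The reason is that $\mathsf U_r$ recovers disjunction in its left argument. Accordingly, the separators (4) may do little more than list the positive examples, so banning $\lor$ does not by itself ensure generalisation in $\mathcal Q_r$. We have not addressed the search for shortest separators, nor QBE for the strict language $\mathcal Q[\mathsf U]$ beyond Corollary 7.

# Appendix: Proofs

## A Proofs for Section 6

**NP-hardness.** Let $\mathcal O=\{T\lor F\}$ and $\Sigma=\{T,F,\sharp,G\}$. Take a CNF with variables $x_1,\dots,x_n$ and clauses $c_1,\dots,c_m$. Let $z_j$ be the word of length $n$ whose $i$th letter contains $F$ if $x_i\in c_j$, contains $T$ if $\neg x_i\in c_j$, and contains nothing else. An assignment, viewed as a word over $\{T\}$ and $\{F\}$, falsifies $c_j$ iff it is above $z_j$.

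Writing data instances as words, we take the positive examples $\mathcal D_0,\mathcal D_1$ and the negative example $\mathcal D^-$, where
$$\mathcal D_0=\{G\},\qquad\mathcal D_1=\{\sharp\}z_1\dots\{\sharp\}z_m\{\sharp,G\},\qquad\mathcal D^-=\{\sharp\}\,\emptyset^n\,\Sigma^{m(n+1)}.$$

Suppose the CNF is satisfiable. Extend $\mathcal D^-$ to a model $v$ of $\mathcal O$ by writing a satisfying assignment into positions $1,\dots,n$ and adding $T$ elsewhere. Let $B_i$ be the one of $T,F$ that is missing from $v[i]$. Then $\big(\bigvee_{i=1}^n\bigcirc^i(\sharp\lor B_i)\big)\,\mathsf U_r\,G$ is false in $v$ and true in all models of $\mathcal D_0$ and of $\mathcal D_1$. By Lemma 3 (i), it gives a separator.

Suppose the CNF is unsatisfiable. Let $L$ be the set of models of $\mathcal O$ and a positive example, and let $v$ be any model of $\mathcal O$ and $\mathcal D^-$. As $L$ contains $\{G,T\}\{T\}^\omega$ and $\{G,F\}\{F\}^\omega$, the anchor in Theorem 4 can only be $G$, which requires $G\notin v[0]$.

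Some $z_j$ is below $v[1,n+1)$. So the first $(j-1)(n+1)$ letters of $\mathcal D_1$, with $T$ added, followed by $v$, form a word in $L$. Hence $v\in K_G(L)$, and $L$ is not separable from $v$. ∎

Both remaining lower bounds use the following reduction. It yields an $\mathit{LTL}^{\Box\Diamond}$-ontology if $\theta^+$ and $\theta^-$ are $\Box\Diamond$-formulas.

**Lemma 19.** *Let $\theta^+,\theta^-$ be LTL-formulas, let $J^+,J^-,G$ be fresh atoms, and let*
$$\mathcal O=\{J^+\to\Box(G\to\theta^+),\ \ J^-\to\Box(G\to\theta^-)\},$$
$$E^+=\{\{G(0)\},\ \{J^+(0),G(2)\}\},\qquad E^-=\{\{J^-(0),G(1)\}\}.$$
*Then $E$ is $\mathcal Q_r$-separable under $\mathcal O$ iff there is $\varphi\in\mathcal P$ with $\theta^+\models\varphi$ and $\theta^-\not\models\varphi$.*

*Proof.* Let $\Gamma$ be the set of atoms in $\theta^+$ and $\theta^-$. For a word $w$ over $2^\Gamma$, let $w^G$ be $w$ with $G$ added to its first letter.

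$(\Leftarrow)$ We may assume that $\varphi$ is over $\Gamma$. The formula $(J^+\lor\bigcirc\varphi)\,\mathsf U_r\,G$ follows from $\mathcal O$ and either positive example. It fails in the negative model $\{J^-\}v^G$, where $v\models\theta^-\land\neg\varphi$. Now apply Lemma 3 (i).

$(\Rightarrow)$ Take a negative model $v$ refuting a separator, and take $\psi\,\mathsf U_r\,\alpha$ from Lemma 3 (ii). The positive model $\{G\}\emptyset^\omega$ forces $\alpha=G$. For every $w\models\theta^+$ over $2^\Gamma$, the word $\{J^+\}\,\emptyset\,w^G$ is a positive model, and so $\emptyset\,w^G\models\psi$.

The restriction $u$ of $v[1..]$ to $\Gamma$ satisfies $\theta^-$. Since $\emptyset\,u^G\subseteq v$, we have $\emptyset\,u^G\not\models\psi$. Take $\psi_\emptyset$ from Lemma 2 (iii), for the one-letter word $\emptyset$. Replace the occurrences of $G$ outside the scope of $\mathsf U$ by $\top$, and all other occurrences of atoms outside $\Gamma$ by $\bot$. The result is the required $\varphi$. ∎

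We reduce from corridor tiling. An instance consists of a set $\mathcal T$ of tiles, horizontal and vertical constraints $H,V\subseteq\mathcal T^2$, tiles $\tau_0,\tau_1$, and a number $n$ in unary. A *solution* is a tiling of width $W$ and some height at least 2, with $\tau_0$ in the bottom left corner and $\tau_1$ in the top right corner. We may assume that $V$ allows $\tau_0$ only in the bottom row. By the standard encoding of space-bounded Turing machines [van Emde Boas, 1997], the existence of a solution is ExpSpace-hard for $W=2^n$ and 2ExpSpace-hard for $W=2^{2^n}$.

A *bit* is represented by two atoms, exactly one of which holds. So if two letters $a\subseteq a'$ both carry a bit, then they agree on its value.

**ExpSpace-hardness.** Let $W=2^n$. The *main* atoms are the tiles and the atoms of an $(n+1)$-bit counter. The lower $n$ bits give the column. The top bit, with atoms $P_0,P_1$, gives the parity of the row. A *cell* is a letter with exactly one tile and a counter value, and a *blank* is a letter without main atoms. We also use two markers, $M_1$ and $M_2$.

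The formula $\theta^-$ says that

- the word consists of finitely many cells followed by blanks, and both markers hold everywhere;
- the first cell has value 0 and tile $\tau_0$, the last cell has column $W-1$ and tile $\tau_1$, and some cell has parity 1.

The formula $\theta^+$ says that the word consists of cells followed by blanks, that $M_1$ and $M_2$ hold exactly once, at cells $i<j$ respectively, and that one of two errors occurs:

- $j=i+1$, and either the counter is not incremented modulo $2W$, or $j$ has a non-zero column and the tiles violate $H$;
- $i$ and $j$ have the same column, the parity changes exactly once between them, and their tiles violate $V$.

These are $\Box\Diamond$-formulas of polynomial size. The marked cells are compared using $\Diamond_r(M_1\land A)$ and $\Diamond_r(M_2\land A)$ for main atoms $A$. The condition $j=i+1$ is expressed by $\neg\Diamond\Diamond M_2$ at $i$. If $i$ has parity $\pi$ and $j$ has parity $1-\pi$, then a single change is expressed by $\neg\Diamond(P_{1-\pi}\land\Diamond(P_\pi\land\Diamond M_2))$ at $i$.

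A cell below another cell has the same main atoms. Hence a model $v$ of $\theta^-$ is above a model of $\theta^+$ iff $v$ does not encode a solution. If there is no solution, then $\theta^-$ therefore entails every positive consequence of $\theta^+$.

If $v$ encodes a solution with $m$ cells, consider the positive formula
$$\bigvee_{i<m,\ A\notin v[i]}\bigcirc^iA\ \lor\bigvee_{A\text{ main}}\bigcirc^m\Diamond_rA.$$
It holds exactly in the words that are not below $v$. So it follows from $\theta^+$ but not from $\theta^-$. Lemma 19 completes the reduction. ∎

## B Proofs for Section 7

*Proof of Lemma 16.* (i) Every non-empty word has the same profile as a non-empty word of length at most $\mu$. In particular, $g\le\mu$. Let $g'$ be the gcd of the lengths of those words in $Y$ that have length at most $3\mu$. We show by induction on $|y|$ that $g'$ divides $|y|$ for all $y\in Y$.

If $|y|>3\mu$, write $y=y_1zy_2$ with non-empty $y_1$ and $z$ such that $|y_1z|\le\mu+1$ and $h(y_1z)=h(y_1)$. Take $y_2'$ with $h(y_2')=h(y_2)$ and $|y_2'|\le\mu$. Both $y_1y_2'$ and $y_1zy_2'$ are in $Y$ and have length at most $3\mu$, so $g'$ divides $|z|$. It also divides $|y_1y_2|$, by the induction hypothesis.

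Thus $g'=g$. The lengths of words in $Y$ are closed under addition. Finally, a set of positive integers bounded by $3\mu$ and with gcd $g$ generates all multiples of $g$ from $(3\mu)^2$ on.

(ii) Suppose $(r,r',k)$ is blocked by some word whenever $|k|\le15\mu^3$, and consider $|k|>15\mu^3$. Take factorisations $afb=a'f'b'$ witnessing that $(r,r',k\bmod g)$ is blocked. Split $a$ into its prefix in $Y$ and the rest, and split $b'$ into its suffix in $Y$ and the rest.

Shorten these four words, as well as $a'$ and $b$, to length at most $\mu g\le\mu^2$, preserving their profiles, their non-emptiness and their lengths modulo $g$. Shorten $f$ and $f'$ simultaneously to length at most $\mu^3$, preserving $h(f)$, $h(f')$ and $h(f\cap f')$.

Now $s_1=afb$ and $s_2=a'f'b'$ are possibly different words in $Y$, each of length at most $4\mu^3$. The word $a(f\cap f')b'$ still labels no path from $r$ to $r'$. The number $d=|a'|-|a|$ satisfies $d\equiv k\pmod g$ and $|d|\le2\mu^2$.

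If $k>0$, then (i) gives $u\in Y$ of length $k-d-|s_1|$, and $a(f\cap f')b'$ is a $k$-splice of $s_1us_2$. If $k<0$, then (i) gives $u\in Y$ of length $d-k-|s_2|$. In this case $s_2u\,a(f\cap f')b'\,us_1$ is a $k$-splice of $s_2us_1$, and it has the same profile as $a(f\cap f')b'$. So $(r,r',k)$ is blocked for every $k$, and $(r,r')$ is not forced. ∎

**2ExpSpace-hardness.** Let $W=2^{2^n}$. We define $\theta^-$ and $\theta^+=\theta_1\lor\theta_2$ for Lemma 19. The formula $\theta^-$ says the following.

- An $n$-bit *address* counts cyclically from 0, dividing the word into *cells* of $2^n$ positions. Every position has a *data bit*, so each cell stores a number below $W$, with the least significant bit last. The first cell stores 0.
- A *row bit* is 1 exactly at the first positions of the cells that store 0. We call these positions *row starts*. A *parity bit*, with atoms $P_0,P_1$, is initially 0 and changes exactly at the later row starts.
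- Each position has exactly one tile, which is constant within a cell. Consecutive cells in the same row respect $H$.
- Among the atoms $Z_{\pi,a,b}$, for $\pi\in\{0,1\}$ and $a,b\in\mathcal T$, a position with parity $\pi$ and tile $a$ has exactly the atoms $Z_{\pi,a,c}$ and $Z_{1-\pi,c,a}$, for all $c\in\mathcal T$.
- The markers $M_1$ and $M_2$ hold everywhere.

The formula $\theta_1$ describes a counting error. It requires addresses and data bits as above. The markers hold exactly once each, at equal addresses in two consecutive cells. The data bit at $M_2$ differs from the one obtained by incrementing the number in the cell of $M_1$ modulo $W$.

The formula $\theta_2$ says that every position $i$ has a row bit and exactly one atom $Z_{\pi_i,a_i,b_i}$. Position 0 is a row start, $\pi_0=0$, and $\pi_i$ changes exactly at the later row starts. In addition,

1. $b_i=a_j$ whenever $i<j$ are consecutive row starts;
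2. there are no row starts $i<j$ with $a_i=\tau_0$, $b_{j-1}=\tau_1$ and $(a_l,b_l)\in V$ for all $l\in[i,j)$;
3. $P_{1-\pi_i}$ holds at some position $i$.

All of these are LTL-formulas of polynomial size. The marked addresses are compared bit by bit, as in Appendix A. Let $k=2^nW$, the length of a correctly numbered row.

*Suppose there is no solution.* Let $\varphi$ be a positive consequence of $\theta^+$, of depth $d$, and let $v\models\theta^-$. If $v$ has a counting error, then it is above a model of $\theta_1$, and so $v\models\varphi$. Otherwise, all rows of $v$ have length $k$.

In this case, define $w$ by copying the row bits of $v$ and taking for $\pi_i$, $a_i$ and $b_i$ the parity at $i$, the tile at $i$ and the tile at $i+k$ in $v$. Add $P_{1-\pi_i}$ at a single position $i>dk$. Then $w\models\theta_2$, because a violation of condition 2 would give a solution. We have $w[i]\subseteq v[i]$ for all $i\le dk$, and $w[i]\subseteq v[i+k]$ for all $i$. By Lemma 14, $v\models\varphi$. Thus $\theta^-\models\varphi$.

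*Suppose there is a solution*, of height $m$. Let $v=y^\omega$ be the correctly numbered model of $\theta^-$ that repeats it forever, with $p=|y|=2mk$. The formula $\mathsf{win}_{y,3p}$ is false in $v$. We show that it follows from $\theta^+$.

Let $w$ refute it. Then, for every $i$, there is $\sigma_i\in[0,p)$, with $\sigma_0=0$, such that
$$w[l]\subseteq v[l+\sigma_i]\quad\text{for all }l\in[i,i+3p).$$
If $w\models\theta_1$, then a window containing both marked cells exhibits a counting error in $v$, which is impossible.

Suppose $w\models\theta_2$. Consecutive windows share a row start, so all the $\sigma_i$ are multiples of $k$. Hence $w$ and $v$ have the same row starts, and $\pi_l$ is the parity of $v$ at $l$. By condition 3, some $\sigma_i/k$ is odd. So there is an $i$ such that $\sigma_i/k$ is even and $\sigma_{i+1}/k$ is odd. By the choice of the $Z$-atoms in $v$, for all $l\in(i,i+3p)$, the tile of $v$ at $l+\sigma_i$ is $a_l$, and its tile at $l+\sigma_{i+1}$ is $b_l$.

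Choose $l\in(i+k,\,i+k+p]$ with $l+\sigma_i\equiv0\pmod p$. By condition 1, $b_{l-k}=a_l=\tau_0$. As $\tau_0$ occurs only in the bottom row of the solution, $l-k+\sigma_{i+1}\equiv0\pmod{mk}$. Therefore, on the interval $[l,\,l+(m-1)k)$, the $a$-tiles spell rows $1,\dots,m-1$ of the solution and the $b$-tiles spell rows $2,\dots,m$. This contradicts condition 2.

So $\theta^+$ has a positive consequence that does not follow from $\theta^-$ iff the tiling instance has a solution. Lemma 19 completes the proof. ∎
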